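# Approximating the degree of possible optimality of elements in combinatorial optimization problems with fuzzy weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately one can compute the degree of possibility that an element is optimal under fuzzy weights. Exact computation is known to be NP-hard for the shortest path, assignment and minimum s-t cut problems. We show that for symmetric triangular weights these problems behave differently. For shortest paths in an acyclic digraph with $n$ arcs, an absolute error $\epsilon$ can be achieved with $n^{O(1/\epsilon)}$ arithmetic operations, and the order of the exponent is optimal under the Exponential Time Hypothesis. For assignments and directed s-t cuts, achieving any fixed error below the trivial value $1/2$ is NP-hard. The algorithm extends to trapezoidal weights of bounded skew and to digraphs whose cycles always have positive weight.

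*Keywords:* Possibility theory; Fuzzy interval; Approximation scheme; Lower bound; Combinatorial optimization

## 1 Introduction

In a deterministic combinatorial optimization problem we seek a feasible subset of weighted elements of minimum total weight. When the weights are only known to lie in closed intervals, an element is *possibly optimal* if some choice of weights puts it in an optimal solution. When the weights are fuzzy intervals, this property becomes a number $\Pi_f\in[0,1]$, the *degree of possible optimality* of element $f$. In project scheduling it is the degree of possible criticality of an activity.

Possible optimality is easy to evaluate in matroids [12] and in series-parallel networks [5]. It is NP-complete for longest paths in acyclic digraphs [3]. Kasperski and Zieliński [13] proved the same for SHORTEST PATH, MINIMUM ASSIGNMENT and MINIMUM S-T CUT (see also Lai and Orlin [14]). They concluded that computing $\Pi_f$ is NP-hard, since closed intervals are particular fuzzy intervals. The interval question is also studied as a partial inverse problem. In that setting it is NP-complete for paths and assignments when weights may only be increased [15], and $\Sigma_2^p$-complete for many NP-hard underlying problems [9].

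For closed intervals $\Pi_f$ is 0 or 1, so the argument of [13] also excludes approximation. However, it relies on membership functions with vertical sides. It does not tell us whether $\Pi_f$ can be computed to a fixed precision for sloped shapes, such as the common triangular ones. To our knowledge, neither an approximation guarantee nor a constant inapproximability gap was known for these three problems with symmetric triangular weights.

In this paper we answer this question for all three problems. For SHORTEST PATH in acyclic digraphs we compute $\Pi_f$ with error $\epsilon$ in $n^{O(\kappa/\epsilon)}$ operations. Here the weights are trapezoidal, and the *skew* $\kappa$ bounds the ratio of the length of a support to its left spread, so $\kappa=2$ for symmetric triangular weights. Thus, unless P = NP, the hardness result of [13] cannot be strengthened to any fixed precision when the skew is bounded. Under the Exponential Time Hypothesis (ETH), the linear dependence of the exponent on each of $1/\epsilon$ and $\kappa$ is optimal.

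For MINIMUM ASSIGNMENT and MINIMUM S-T CUT the hardness result can be strengthened as far as possible. Even for symmetric triangular weights, it is NP-hard to guarantee a fixed error smaller than that of the constant answer $1/2$.

Our algorithm borrows two general techniques: keeping one representative of each rounded state [11], and thinning a list of checkpoints as in smooth histograms [2]. The quantity it controls resembles the uniformly bounded stretch of alternative routes [1]. The reductions for paths and assignments use the classical idea of a path avoiding forbidden pairs [7].

Section 2 treats interval weights and gives an approximate test for the possible optimality of an arc. Section 3 turns to fuzzy weights and contains the approximation scheme and all the lower bounds.

## 2 Interval combinatorial optimization problem

We use the notation of [13]. Problem $\mathcal P$ has a set $E$ of $n$ elements and a set $\Phi\subseteq 2^E$ of feasible solutions. A *configuration* $\mathbf w$ gives each element $e$ a weight from $[\underline w_e,\overline w_e]$, and $F(X,\mathbf w)$ is the resulting weight of solution $X$. The *deviation* of element $f$ is

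$$\delta_f(\mathbf w)=\min_{X\in\Phi,\ f\in X}F(X,\mathbf w)-\min_{X\in\Phi}F(X,\mathbf w).$$

Its extreme values over all configurations are $\underline\delta_f$ and $\overline\delta_f$, and $f$ is possibly optimal if and only if $\underline\delta_f=0$. Configuration $\mathbf w_X^-$ takes the lower bounds on $X$ and the upper bounds elsewhere.

### 2.1 A characterization of possibly optimal arcs

Let $G$ be a digraph with $n\ge2$ arcs and no isolated nodes. Let $\Phi$ be the set of its simple $s$–$t$ paths, and fix an arc $f$. We allow negative weights, subject to a condition that is void for acyclic digraphs:

**(C)** Every directed cycle has positive weight under the lower bounds.

Let $\overline d(x,y)$ be the distance from $x$ to $y$ under the upper bounds. For a walk $R$ from $x$ to $y$, write $\underline w(R)$ and $\overline w(R)$ for the sums of the bounds along $R$. The *width* and the *excess* of $R$ are

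$$b(R)=\overline w(R)-\underline w(R),\qquad \operatorname{ex}(R)=\overline w(R)-\overline d(x,y).$$

The triangle inequality for $\overline d$ gives

$$0\le \operatorname{ex}(I)\le \operatorname{ex}(R)\quad\text{for every subwalk } I \text{ of } R.\tag{1}$$

For $\gamma\ge1$, a walk is *$\gamma$-good* if it traverses $f$ exactly once and $\operatorname{ex}(I)\le\gamma\, b(I)$ for each of its subwalks $I$ that contains $f$. Subwalks that avoid $f$ are not constrained, which will be essential in Section 2.2.

**Lemma 1.** *Assume (C).*

*(i) If $f$ is possibly optimal, then there is a 1-good $s$–$t$ path.*

*(ii) Suppose there is a $\gamma$-good $s$–$t$ walk. Then $f$ is possibly optimal for any intervals $[\underline w'_a,\overline w'_a]$ that satisfy (C) and have $\underline w'_a\le\underline w_a-(\gamma-1)b(a)$ and $\overline w'_a\ge\overline w_a$ for all arcs $a$.*

*Proof.* (i) Let $P\ni f$ be a shortest path under some configuration. By (C), each subpath $I$ of $P$, say from $x$ to $y$, is a shortest $x$–$y$ walk under this configuration. Hence $\underline w(I)\le\overline d(x,y)$, that is, $\operatorname{ex}(I)\le b(I)$.

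(ii) Let $P$ be the given walk. Each of its subwalks $I\ni f$, from $x$ to $y$, satisfies

$$\underline w'(I)\le\overline w(I)-\gamma\, b(I)\le\overline d(x,y).\tag{2}$$

Let $V_1$ and $V_2$ be the sets of nodes that $P$ visits before and after traversing $f$. These sets are disjoint, since otherwise (2) would give a closed walk of nonpositive weight. So $f$ is the only arc of $P$ from $V_1$ to $V_2$.

Give the arcs of $P$ the weights $\underline w'$ and all other arcs the weights $\overline w'$. Let $Q$ be a shortest $s$–$t$ path, and suppose $f\notin Q$. Then $Q$ has a subpath $Q'$ from some $x\in V_1$ to some $y\in V_2$ with no inner node on $P$. It contains no arc of $P$, so its weight is at least $\overline d(x,y)$. By (2), replacing $Q'$ with a subwalk of $P$ from $x$ to $y$ yields a shortest $s$–$t$ walk through $f$. By (C), this walk is a simple path. $\square$

### 2.2 Searching for a good walk

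We grow a walk outwards from $f$, keeping the widths of its two sides balanced. Each new constraint then concerns a subwalk at least as wide as either side. It is therefore enough to remember a bounded number of nodes, however many scales the widths span.

**Lemma 2.** *Assume (C), let $h\ge4$ be an integer and put $\gamma=1+4/h$. With $n^{O(h)}$ arithmetic operations one can either find a $\gamma$-good $s$–$t$ walk or correctly conclude that no 1-good $s$–$t$ path exists.*

*Proof.* If $h>n$, we examine all $2^n$ sets of arcs. So assume $h\le n$.

*Signatures.* A *marked walk* is a walk through $f$ with some positions marked, always including both ends of the walk and both ends of $f$. The marks cut the walk into *pieces*. Let $\omega(R)$ be the largest width of an arc of $R$. The *type* of $R$ consists of $\omega(R)$, the sequence of marked nodes, the number of arcs in each piece, and the index of the piece $f$. For marked walks $R,R'$ of the same type put

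$$\operatorname{dist}(R,R')=\sum\big(|b(J)-b(J')|+|\overline w(J)-\overline w(J')|\big),$$

where the sum is over pairs of corresponding pieces. This distance obeys the triangle inequality, and removing corresponding marks does not increase it.

Call a marked walk *admissible* if it is $\gamma$-good, has at most $n$ arcs and has at most $4h$ pieces. Let $\eta=1/(8h^2n)$. The *signature* of an admissible walk $R$ consists of its type and, if $\omega=\omega(R)>0$, the integers

$$\lfloor b(J)/(\eta\omega)\rfloor,\qquad \lfloor \operatorname{ex}(J)/(\eta\omega)\rfloor$$

for all pieces $J$. We have $b(J)\le n\omega$, and (1) gives $\operatorname{ex}(J)\le\gamma\, b(R)\le2n\omega$. So there are $n^{O(h)}$ signatures, and both quantities vanish when $\omega=0$.

Corresponding pieces have the same ends, so $\overline w(J)-\overline w(J')=\operatorname{ex}(J)-\operatorname{ex}(J')$. Hence admissible walks with equal signatures satisfy

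$$\operatorname{dist}(R,R')\le 8h\eta\omega=\frac{\omega}{hn}.\tag{3}$$

*Algorithm.* Store the one-arc walk $f$ if it is admissible. For $j=2,\dots,n$, process each stored walk with $j-1$ arcs in all of the following ways: attach an arc other than $f$ at one end, mark the new end, and remove some of the marks that are not compulsory. Store the result if it is admissible and its signature is new. Finally, return a stored $s$–$t$ walk if there is one.

This takes $n^{O(h)}$ operations, and any returned walk is $\gamma$-good. It remains to show that a walk is returned whenever a 1-good $s$–$t$ path $P$ exists.

*Marking $P$.* The *depth* of a node of $P$ is the width of the subpath joining it to the nearer end of $f$. Start with $P_1=f$. Obtain $P_j$ from $P_{j-1}$ by adding an adjacent arc of $P$, choosing the side on which the new node has the smaller depth. Break ties arbitrarily and continue until $P$ is reached. Nodes are added in nondecreasing order of depth, so the node added at step $j$ has the largest depth $D_j$ in $P_j$.

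We mark $P_j$ so that

$$\text{every piece is a single arc or has width at most } D_j/h.\tag{4}$$

Take the marks of $P_{j-1}$ together with the new end. Then (4) holds, because $D_j\ge D_{j-1}$. While two adjacent pieces other than $f$ have total width at most $D_j/h$, merge them. Each side of $f$ has width at most $D_j$, so it ends up with fewer than $h$ disjoint pairs of adjacent pieces. Thus $P_j$ has at most $2(2h-1)+1\le 4h$ pieces.

*Induction.* We claim that for each $j$ some stored walk $R_j$ has the type of $P_j$ and satisfies

$$\operatorname{dist}(R_j,P_j)\le \frac{j\,\omega(P_j)}{hn}.\tag{5}$$

This is clear for $j=1$. Let $j>1$ and $\omega=\omega(P_j)$. Apply to $R_{j-1}$ the extension and the removal of marks that turn $P_{j-1}$ into $P_j$. The resulting walk $R$ is examined by the algorithm, has the type of $P_j$, and satisfies

$$\operatorname{dist}(R,P_j)\le\frac{(j-1)\omega}{hn}\le\frac{\omega}{h}.\tag{6}$$

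We show that $R$ is $\gamma$-good. Let $I\ni f$ be a subwalk of $R$. If $I$ avoids the new arc, then it lies in $R_{j-1}$, which is $\gamma$-good. Otherwise one end of $I$ is the new end, which is marked. Move the other end inwards and outwards to the nearest marks, leaving it in place if it is marked. This gives subwalks $I^-\subseteq I\subseteq I^+$, which are equal or differ by one piece with at least two arcs.

Let $K^-$ and $K^+$ be the corresponding subpaths of $P_j$. Both contain $f$ and the new end. Together with (4), this gives

$$b(K^-)\ge D_j+b(f)\ge\max\{D_j,\omega\},\qquad b(K^+)\le b(K^-)+D_j/h.$$

Using (1), (6) and the fact that $P$ is 1-good, we obtain

$$\operatorname{ex}(I)\le\operatorname{ex}(I^+)\le\operatorname{ex}(K^+)+\frac\omega h\le b(K^+)+\frac\omega h\le\Big(1+\frac2h\Big)b(K^-),$$

$$b(I)\ge b(I^-)\ge b(K^-)-\frac\omega h\ge\Big(1-\frac1h\Big)b(K^-).$$

For $h\ge4$ we have $1+2/h\le(1+4/h)(1-1/h)$, so $\operatorname{ex}(I)\le\gamma\, b(I)$.

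Thus $R$ is admissible, and some stored walk $R_j$ has its signature. Inequality (3) and the first inequality of (6) give (5). For the last $j$, the stored walk has the type of $P$, so it leads from $s$ to $t$. $\square$

## 3 Fuzzy combinatorial optimization problem

### 3.1 The degree of possible optimality

Let each element $e$ have a *trapezoidal* fuzzy weight with core $[\underline c_e,\overline c_e]$ and spreads $\alpha_e,\beta_e\ge0$, all rational. For $\lambda\in[0,1]$, let $\mathcal P^\lambda$ be the interval problem with weights

$$[\,\underline c_e-(1-\lambda)\alpha_e,\ \ \overline c_e+(1-\lambda)\beta_e\,].$$

The intervals of $\mathcal P^0$ are the *supports*. A weight whose core is a single point $c$ is *triangular* and is written $\langle c,\alpha,\beta\rangle$. It is *symmetric* if $\alpha=\beta$, and *precise* if $\alpha=\beta=0$. An instance has *skew at most* $\kappa\ge1$ if the support of every element $e$ has length at most $\kappa\alpha_e$.

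By [13, Section 4.2.1], the degree of possibility that $f$ is optimal and the possibility distribution of its deviation are

$$\Pi_f=\sup\{\lambda:\underline\delta_f^\lambda=0\},\qquad \mu_{\tilde\Delta_f}(y)=\sup\{\lambda:\underline\delta_f^\lambda\le y\le\overline\delta_f^\lambda\}.$$

The superscript refers to $\mathcal P^\lambda$, and $\sup\emptyset=0$. By continuity, these suprema are attained when the sets are nonempty.

To compute $\Pi_f$ *with error* $\epsilon$ is to output a number $p$ with $|p-\Pi_f|\le\epsilon$. Such an output distinguishes $\Pi_f=0$ from $\Pi_f>2\epsilon$.

### 3.2 Approximating the degree of possible optimality

All the lower bounds below hold for nonnegative weights given by polynomially bounded numbers.

#### 3.2.1 The shortest path problem

**Theorem 1.** *Consider SHORTEST PATH with trapezoidal weights of skew at most $\kappa$, in a digraph that is acyclic or whose supports satisfy (C). For every $\epsilon\in(0,1)$, a number $p\in[\Pi_f-\epsilon,\Pi_f]$ can be computed with $n^{O(\kappa/\epsilon)}$ arithmetic operations on numbers of polynomial length.*

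*Proof.* Put $q=\lceil2/\epsilon\rceil$ and $h=\lceil4\kappa q\rceil$. For $i=1,\dots,q$, apply Lemma 2 to $\mathcal P^{i/q}$. In this problem every arc $a$ satisfies

$$(\gamma-1)b(a)\le4\kappa\alpha_a/h\le\alpha_a/q.$$

So if a walk is found, then $f$ is possibly optimal in $\mathcal P^{(i-1)/q}$ by Lemma 1(ii). Let $p$ be the largest such value $(i-1)/q$, or 0 if no walk is found. Then $p\le\Pi_f$.

If $\Pi_f<1/q$, we are done. Otherwise, Lemma 1(i) shows that a walk is found for $i=\lfloor q\Pi_f\rfloor$. Hence $p\ge\Pi_f-2/q\ge\Pi_f-\epsilon$. $\square$

The scheme also evaluates the fuzzy deviation of an arc at any point.

**Corollary 1.** *Fix $\kappa$ and $\epsilon>0$. Let $f$ lie on an $s$–$t$ path of an acyclic digraph with trapezoidal weights of skew at most $\kappa$. For any given rational $y\ge0$, the value $\mu_{\tilde\Delta_f}(y)$ can be computed with error $\epsilon$ in polynomial time.*

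*Proof.* The intervals of $\mathcal P^\lambda$ are nested. Hence $\mu_{\tilde\Delta_f}(y)$ is the smaller of $\sup\{\lambda:\underline\delta_f^\lambda\le y\}$ and $\sup\{\lambda:\overline\delta_f^\lambda\ge y\}$.

We have $\delta_f(\mathbf w)\le y$ exactly when $f$ is optimal after its weight is lowered by $y$. So Theorem 1 approximates the first number. The second is approximated by bisection, because $\overline\delta_f$ is polynomially computable in acyclic digraphs (see [6] and [13, Section 3.2.1]). $\square$

Negating the weights gives both results for longest paths in acyclic digraphs, that is, for the possible criticality and the fuzzy float of an activity. The skew is then measured against the right spreads.

To show that the exponent in Theorem 1 has the right order, we use the following problem.

CLIQUE
*Input:* A simple graph $H$ with node set $U$, and an integer $k$ with $2\le k\le|U|$.
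*Question:* Does $H$ have $k$ pairwise adjacent nodes?

This problem is NP-complete [8]. Under ETH it cannot be solved in time $g(k)|U|^{o(k)}$ for any computable function $g$ [4].

**Theorem 2.** *Assume ETH and let $g$ be any computable function. The following hold for SHORTEST PATH in acyclic digraphs.*

*(i) For symmetric triangular weights, no algorithm computes $\Pi_f$ with a given error $\epsilon$ in time $g(1/\epsilon)\,n^{o(1/\epsilon)}$.*

*(ii) For every fixed $\epsilon<1/2$ and triangular weights of skew at most $\kappa$, no algorithm computes $\Pi_f$ with error $\epsilon$ in time $g(\kappa)\,n^{o(\kappa)}$.*

*Proof.* Given $(H,k)$, we build an acyclic digraph $G_H$. Its first half has nodes $z_0,\dots,z_k$ and, for all $1\le i\le k$ and $x\in U$, a path

$$z_{i-1}\to p_{ix}\to q_{ix}\to z_i .$$

Its second half is a copy of the first, with primed names. The arcs $(p_{ix},q_{ix})$ and $(p'_{ix},q'_{ix})$ are called *selectors*. Put $s=z_0$ and $t=z'_k$, and add the arc $f=(z_k,z'_0)$.

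Selectors $(p_{ix},q_{ix})$ and $(p'_{jy},q'_{jy})$ *conflict* if either $i=j$ and $x\ne y$, or $i\ne j$ and $\{x,y\}$ is not an edge of $H$. For each conflict add a *shortcut* $(q_{ix},p'_{jy})$. Its *span* is $m=(k-i)+(j-1)\le2k-2$.

An $s$–$t$ path through $f$ has $2k$ selectors and no shortcut. Such a path without a conflict exists if and only if $H$ has a clique of size $k$. Every other $s$–$t$ path has exactly one shortcut, of some span $m$. It has $2k-m$ selectors, including the two conflicting ones adjacent to the shortcut.

Let $\kappa\ge2$ be an integer and put $\sigma=2k+\kappa$. Each selector gets the weight $\langle0,\sigma,(\kappa-1)\sigma\rangle$. A shortcut of span $m$ gets the precise weight $-2k(m+\kappa)$, and all other arcs get the precise weight 0. The skew is at most $\kappa$.

Suppose $X\ni f$ is a path without a conflict. For $\lambda=\kappa/\sigma$, the selectors have the interval $[-2k,\,2k(\kappa-1)]$. Under $\mathbf w_X^-$, the path $X$ weighs $-4k^2$ and no path through $f$ weighs less. A path with a shortcut of span $m$ has a selector outside $X$, so it weighs at least

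$$-2k(2k-m)+2k\kappa-2k(m+\kappa)=-4k^2.$$

Hence $\Pi_f\ge\kappa/(2k+\kappa)$.

Suppose instead that every path $X\ni f$ has a conflict, and take the corresponding shortcut, of span $m$. In any configuration of $\mathcal P^0$, the part of $X$ that it bypasses weighs at least $-m\sigma$. This exceeds the weight of the shortcut by $(2k-m)\kappa\ge1$. Hence $\underline\delta_f^0\ge1$ and $\Pi_f=0$.

To make the weights positive, take a topological numbering $\tau$ of the nodes and add $(2k\sigma+1)(\tau(v)-\tau(u))$ to the weight of each arc $(u,v)$. All $s$–$t$ paths gain the same amount.

The instance has $O(k^2|U|^2)$ arcs, and computing $\Pi_f$ with error $\epsilon$ solves CLIQUE whenever

$$2\epsilon<\frac{\kappa}{2k+\kappa}.\tag{7}$$

For (i), take $\kappa=2$ and $\epsilon=1/(2k+3)$. For (ii), take $\kappa=ck$, where $c$ is a fixed positive integer with $c/(c+2)>2\epsilon$. $\square$

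For $\epsilon\le1/4$, condition (7) holds for all $k<\kappa/(8\epsilon)$. So the size of the clique that can be encoded grows as the product of $\kappa$ and $1/\epsilon$, as does the exponent in Theorem 1.

#### 3.2.2 The assignment problem

In [13], the hardness of the assignment problem is inherited from paths in acyclic digraphs. By Theorem 1, such instances cannot give a constant gap for symmetric triangular weights unless P = NP. We obtain the gap by adding cycles. They let a competing solution drop $f$ while keeping exactly the same uncertain elements.

**Theorem 3.** *For every fixed integer $N\ge2$, it is NP-hard to distinguish $\Pi_f=0$ from $\Pi_f\ge1-1/N$ in MINIMUM ASSIGNMENT with symmetric triangular weights. Hence computing $\Pi_f$ with any fixed error $\epsilon<1/2$ is NP-hard.*

*Proof.* We reduce from CLIQUE. Add to $G_H$ the *return arcs* $(z_k,z_i)$ and $(z'_i,z'_0)$ for $1\le i<k$, and apply the transformation of Hoffman and Markowitz [10]. Each node other than $t$ gets a left copy, and each node other than $s$ gets a right copy. An arc $(u,v)$ becomes an edge between the left copy of $u$ and the right copy of $v$. The two copies of each node other than $s,t$ are also joined.

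A perfect matching then corresponds to an $s$–$t$ path together with a set of directed cycles, all node-disjoint. Each unused node is matched with its own copy.

Each selector gets the weight $\langle0,N,N\rangle$, the edge $f$ gets the precise weight 1, and all other edges get the precise weight 0. Adding $N+1$ to every edge afterwards makes the weights positive and changes no deviation.

No arc leads from the second half to the first. So if a matching contains $f$, then $f$ lies on its path and it has no shortcut. It has no return arc either, since each return arc shares its tail or its head with $f$. The matchings containing $f$ are therefore exactly the $s$–$t$ paths of $G_H$ through $f$.

Suppose such a path $X$ has no conflict. For $\lambda=1-1/N$, the selectors have the interval $[-1,1]$. Let $Y$ be any perfect matching, and let $r$ be the number of selectors lying in exactly one of $X$ and $Y$. Under $\mathbf w_X^-$, the weight of $Y$ minus the weight of $X$ equals $r$ if $f\in Y$, and $r-1$ otherwise. In the latter case $Y$ has a shortcut, and hence two conflicting selectors, so $r\ge1$. Thus $X$ is optimal and $\Pi_f\ge1-1/N$.

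Suppose instead that every path $X\ni f$ has a conflict, with shortcut $(q_{ix},p'_{jy})$. Replace the arcs $(q_{ix},z_i)$, $f$ and $(z'_{j-1},p'_{jy})$ of $X$ by this shortcut. Two subpaths are cut off, from $z_i$ to $z_k$ and from $z'_0$ to $z'_{j-1}$. Close each into a cycle with a return arc, or leave it unused if it is a single node.

The new matching has the same selectors as $X$ and avoids $f$. It is therefore lighter by 1 in every configuration. Hence $\underline\delta_f^0\ge1$ and $\Pi_f=0$. $\square$

#### 3.2.3 The minimum s-t cut problem

A partition of the nodes of a digraph into $V_1\ni s$ and $V_2\ni t$ defines the cut consisting of the arcs from $V_1$ to $V_2$. We use the following NP-complete problem [8].

SET SPLITTING
*Input:* Nonempty subsets $S_1,\dots,S_m$ of a finite set $U$.
*Question:* Can $U$ be partitioned into $U_1,U_2$ so that every $S_j$ meets both parts?

**Theorem 4.** *For every fixed integer $N\ge2$, it is NP-hard to distinguish $\Pi_f=0$ from $\Pi_f\ge1-1/N$ in MINIMUM S-T CUT on acyclic digraphs with symmetric triangular weights. Hence computing $\Pi_f$ with any fixed error $\epsilon<1/2$ is NP-hard.*

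*Proof.* The nodes are $s,t,u,v$, the elements of $U$, and $y_j,y'_j$ for $1\le j\le m$. The following *unit arcs* have the precise weight 1:

- $(s,u)$, $f=(u,v)$ and $(v,t)$;
- for each $j$, the arc $(y_j,t)$ and the arcs $(x,y_j)$ with $x\in S_j\cup\{u\}$;
- for each $j$, the arc $(s,y'_j)$ and the arcs $(y'_j,x)$ with $x\in S_j\cup\{v\}$.

For each $x\in U$ add two *selectors* $(s,x)$ and $(x,t)$ of weight $\langle\sigma,\sigma,\sigma\rangle$, where $\sigma=(m+1)N$. The digraph is acyclic. Every cut contains exactly one selector of each $x$, determined by the side of $x$.

Fix the sides of the nodes in $U\cup\{u,v\}$. The cheapest placement of $y_j$ then costs 1 if $S_j\cup\{u\}$ meets $V_1$, and 0 otherwise. The cheapest placement of $y'_j$ costs 1 if $S_j\cup\{v\}$ meets $V_2$, and 0 otherwise. The path $s,u,v,t$ contributes 2 if $u\in V_2$ and $v\in V_1$, and 1 otherwise.

Suppose $U_1,U_2$ splits all the sets. Let $X$ be the cut with $V_1=\{s,u,y_1,\dots,y_m\}\cup U_1$. It contains $f$ and has $2m+1$ unit arcs. Take $\lambda=1-1/N$ and the configuration $\mathbf w_X^-$. A cut inducing the same partition of $U$ has the same selectors and at least $2m+1$ unit arcs. Any other cut pays at least $2\sigma/N=2m+2$ more for its selectors. So $X$ is optimal and $\Pi_f\ge1-1/N$.

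Suppose no splitting exists, and consider a cut containing $f$. It has $u\in V_1$ and $v\in V_2$, and hence at least $2m+1$ unit arcs. Some $S_j$ lies on one side. If $S_j\subseteq V_2$, move $u$ to $V_2$. If $S_j\subseteq V_1$, move $v$ to $V_1$. Then place all the nodes $y_i,y'_i$ as cheaply as possible. The new cut has the same selectors and at most $2m$ unit arcs. Hence $\underline\delta_f^0\ge1$ and $\Pi_f=0$. $\square$

#### 3.2.4 Weights of equal spread

The reductions mix precise and uncertain weights, but this is not essential.

**Corollary 2.** *Theorems 2(i), 3 and 4 remain true when all the weights of an instance are symmetric triangular with one common positive spread. In Theorem 4, parallel arcs are then allowed.*

*Proof.* In each reduction the selectors have a common, polynomially bounded integer spread $\sigma$. All other elements, including $f$, have precise weights of at least 1. Put $L=2n\sigma+1$.

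For paths and cuts, replace each selector $\langle c,\sigma,\sigma\rangle$ by $L$ arcs of weight $\langle c/L,\sigma/L,\sigma/L\rangle$. These arcs are placed in series for paths and in parallel for cuts.

For assignments, replace it by a path of $L$ edges of weight $\langle c,\sigma/L,\sigma/L\rangle$. Since $L$ is odd, a perfect matching uses the odd edges of this path if it used the selector, and the even edges otherwise. In each $\mathcal P^\lambda$, the weight of the odd edges minus that of the even edges ranges over the original interval. So in all three cases $\underline\delta_f^\lambda$ is unchanged.

Now give each precise element the spread $\sigma/L$. This cannot decrease $\Pi_f$. It changes the weight difference of any two solutions by at most $n\sigma/L<1$. The negative instances had $\underline\delta_f^0\ge1$, so they still have $\Pi_f=0$. The size of the instance grows polynomially. $\square$

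## 4 Conclusions

We have examined how far the NP-hardness of computing the degree of possible optimality extends to approximation. With closed intervals, paths, assignments and cuts are equally hard. With symmetric triangular weights they separate. In acyclic digraphs, the degree of an arc for SHORTEST PATH can be computed to any fixed precision in polynomial time, with an exponent of order $1/\epsilon$ that is optimal under ETH. For assignments and directed cuts, no fixed error below $1/2$ is achievable in polynomial time unless P = NP.

Thus, at fixed precision, a fuzzy problem can be easier than the interval problems arising as its $\lambda$-cuts. The large exponent makes our scheme mainly of theoretical interest. Our lower bounds use nonplanar graphs, and we do not know whether better algorithms exist for planar ones.
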